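# One Target Copy or Two: Stability Thresholds of Linear Q-Learning under Arbitrary Update Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target updates in linear Q-learning are usually analyzed with a fixed copy period or a fixed averaging gain. We ask how strongly the projected Bellman operator must contract for the deterministic recursion to converge under *every* update schedule, and how this depends on the number $K$ of target copies. We answer the question up to absolute constants for every $K$ and every number $n$ of features. With one target, contraction factor $1/100$ suffices for all hard and soft schedules, whatever the dimension and conditioning. For policy evaluation with the target updated after the online step, every factor below $\sqrt2-1$ suffices. With $K\ge2$ targets, the critical factor has order $\sqrt{\ln(2+n/K)/n}$, and the matching divergent examples are on-policy. We also show that the joint spectral radius certificate for varying periods has threshold exactly $n^{-1/2}$, so it cannot detect the dimension-free stability of a single target.

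## 1. Introduction

Deep reinforcement learning (RL) algorithms compute their Bellman targets from a lagged copy of the online parameter. The copy is either overwritten from time to time [12] or moved gradually toward the online parameter [10]. Its timing need not be regular, and recent work recommends changing the period during training [16, 17]. There may also be several copies: in the distributed architecture of [13], each learner keeps its own target while all learners update a shared parameter.

Lee [6] analyzed deterministic linear Q-learning with one target and a fixed period or gain. He wrote the error as a switched linear system and used its joint spectral radius (JSR) as a convergence certificate. If projected Q-value iteration (PQVI) is certified, then so is every sufficiently long period and every sufficiently small positive gain. Each period has its own switching family, and these certificates say nothing about a run that moves between families.

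This paper asks what survives when the schedule is arbitrary. Let $\ell$ be the largest norm of a PQVI mode in the sampling-weighted norm. In on-policy evaluation, $\ell$ is at most the discount factor. Let $\ell_*(n,K)$ be the threshold on $\ell$ below which every problem with $n$ features converges under every schedule with $K$ targets. Our main result is

$$
\frac1{100}\le \ell_*(n,1)\le 0.82\qquad(n\ge2),
\tag{1.1}
$$

$$
\frac18\sqrt{\frac{\ln(2+n/K)}{n}}\le \ell_*(n,K)\le 7\sqrt{\frac{\ln(2+n/K)}{n}}\qquad(K\ge2).
\tag{1.2}
$$

Thus a single target has a stability margin that no schedule can remove. A second target makes the margin vanish with the dimension, and all further targets together cost only another factor of order $\sqrt{\ln n}$.

We first treat one target, by comparing the recursion on each time interval with a frozen-target trajectory. We then prove both sides of (1.2). Finally, we show that the JSR certificate for one target and varying periods has threshold $n^{-1/2}$. The lower bound in (1.1) therefore cannot be obtained by treating the greedy policy as an arbitrary switching signal.

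## 2. Related Works

The closest work is [6], whose model, boundary maps, and two soft orderings we use. It builds on the switching theory of [9], and [7] studies a geometric average of hard target updates. Frozen targets for policy evaluation are analyzed in [4, 8, 18]. In particular, [18] interprets the period as a choice of preconditioner. Increasing periods are analyzed in [16, 17] for tabular Q-learning, where the maximum norm is available. Instability caused by the step-sizes within a fixed period is studied in [19].

Asadi et al. [1] and van der Werf et al. [15] prove Euclidean contraction for every period, so their estimates also tolerate varying periods. They require the sensitivity of the update to the target to be smaller than the curvature of the fitting problem. In terms of $\ell$, their condition is guaranteed only for $\ell<1/\kappa$, where $\kappa$ is the condition number of the feature Gram matrix. Our one-target bounds involve neither $\kappa$ nor $n$.

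Some ingredients are classical. The scale $n^{-1/2}$ is familiar from chaotic relaxation [3], and Lemma 3.2 is a small-gain estimate of that kind. Its factor $\sqrt{\min\{n,1+\ln\kappa\}}$ also appears, up to constants, in path-length bounds for gradient methods on quadratics [5]. Subtracting a nearby value of the input from a kernel of size $1/t$ is a standard device in parabolic regularity theory [11]. To our knowledge, the dimension-free threshold and the dependence on the number of targets are new.

## 3. Preliminaries and Target-Schedule Setup

### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $e_j$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $\operatorname{co}$ for the convex hull. The matrix $J_j$ projects onto the first $j$ coordinates, with $J_0=0$. The *envelope* $v^*$ of a bounded family of vectors is the coordinatewise supremum of their absolute values.

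The JSR of a finite matrix family $\mathcal H$ is
$$
\rho(\mathcal H)=\lim_{k\to\infty}\max_{A_1,\dots,A_k\in\mathcal H}\|A_k\cdots A_1\|^{1/k}.
$$
It is below one if and only if every infinite product from $\mathcal H$ tends to zero [2]. It exceeds one whenever some finite product has spectral radius above one.

### 3.2. Discounted MDPs and the PQVI Modulus

Consider a finite Markov decision process (MDP) with transition matrix $P$, expected reward vector $R$, and discount factor $\gamma\in(0,1)$. The diagonal matrix $D$ holds a state-action sampling distribution with full support. The feature matrix $\Phi$ has $n$ independent columns and rows $\phi(s,a)^\top$. Put $G=\Phi^\top D\Phi$ and $V_\theta(s)=\max_a\phi(s,a)^\top\theta$. The PQVI map is
$$
\mathcal T(\theta)=G^{-1}\Phi^\top D(R+\gamma PV_\theta).
$$
For a deterministic policy $\pi$, let $\Pi^\pi$ select the entries $(s,\pi(s))$. Define the normalized PQVI modes and the *modulus* by
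$$
B_\pi=\gamma G^{-1/2}\Phi^\top DP\Pi^\pi\Phi G^{-1/2},\qquad \ell=\max_\pi\|B_\pi\|.
$$
A difference of two maxima lies between the smallest and the largest termwise difference. Hence, as in [6], $V_\theta-V_{\theta'}=\Pi\Phi(\theta-\theta')$ for some $\Pi\in\operatorname{co}\{\Pi^\pi\}$. It follows that $\mathcal T$ is $\ell$-Lipschitz in the norm $\|G^{1/2}\cdot\|$. We assume $\ell<1$, so $\mathcal T$ has a unique fixed point $\theta^\star$.

*Policy evaluation* is the case of one action. It is *on-policy* if the sampling distribution is stationary for $P$, and then $\ell\le\gamma$ [14].

**Assumption 3.1.** The step-size satisfies $0<\alpha\le1/\lambda_{\max}(G)$.

This is half of the range used in [6]. Some restriction is needed: for any $\ell>0$, the scalar period-one mode $1-\alpha\lambda(1+\ell)$ is unstable when $\alpha\lambda$ is close to $2$.

### 3.3. Schedules and the Critical Modulus

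With targets $\bar\theta^1,\dots,\bar\theta^K$, the algorithm is
$$
\theta_{k+1}=\theta_k+\alpha\Phi^\top D\big(R+\gamma PV_{\bar\theta_k^{i_k}}-\Phi\theta_k\big),\qquad
\bar\theta^i_{k+1}=(1-\beta^i_k)\bar\theta^i_k+\beta^i_k\theta_{k+o_k}.
$$
A *schedule* specifies the active target $i_k$, the gains $\beta_k^i\in[0,1]$, and the ordering $o_k\in\{0,1\}$. The only requirement is $\sum_k\beta_k^i=\infty$ for each $i$. The choices $o_k\equiv1$ and $o_k\equiv0$ are the after-update and before-update orderings of [6]. *Hard* schedules have $o_k\equiv1$ and gains in $\{0,1\}$.

**Definition 3.1.** The critical modulus $\ell_*(n,K)$ is the supremum of those $c\in[0,1)$ for which $\theta_k\to\theta^\star$ for every problem with $n$ features and $\ell\le c$, every step-size in Assumption 3.1, every schedule with $K$ targets, and all initial online and target parameters.

After an orthogonal change of feature basis, $G$ is diagonal with nonincreasing entries. Put $E=I-\alpha G$, $x_k=G^{1/2}(\theta_k-\theta^\star)$, and $y_k^i=G^{1/2}(\bar\theta_k^i-\theta^\star)$. The error recursion is
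$$
x_{k+1}=Ex_k+(I-E)u_k,\qquad u_k=F(y_k^{i_k}),\qquad
y^i_{k+1}=(1-\beta^i_k)y^i_k+\beta^i_kx_{k+o_k},
\tag{3.1}
$$
where $F(x)=G^{1/2}(\mathcal T(\theta^\star+G^{-1/2}x)-\theta^\star)$ is $\ell$-Lipschitz and $F(0)=0$.

Define
$$
W_j=E^j(I-E),\qquad N_T=\sum_{j<T}W_j=I-E^T.
$$
Unrolling (3.1) from time $a$ gives
$$
x_k=E^{k-a}x_a+\sum_{t=a}^{k-1}W_{k-1-t}u_t,
\tag{3.2}
$$
$$
y_k^i\in p_k^iy_a^i+(1-p_k^i)\operatorname{co}\{x_a,\dots,x_k\},\qquad p_k^i=\prod_{t=a}^{k-1}(1-\beta_t^i).
\tag{3.3}
$$
Since $p_k^i\to0$ for every $a$, we have $\limsup\|y_k^i\|\le\limsup\|x_k\|$.

### 3.4. Estimates for the Online Update

The next lemma collects the properties of the weights $W_j$ used in the convergence proofs.

**Lemma 3.1.** Let $\kappa=\lambda_{\max}(G)/\lambda_{\min}(G)$.

(i) We have $\|W_0\|\le1$. For $j\ge1$, $\|W_j\|\le\frac1{2(j+1)}$ and $\|W_{j-1}-W_j\|\le\frac2{j(j+1)}$.

(ii) The sum $\nu:=\sum_{j\ge0}\|W_j\|$ is at most $\min\{n,1+\ln\kappa\}$.

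(iii) For a bounded family $(v_j)_{j\in S}$, the norm of $\sum_{j\in S}W_jv_j$ is at most each of
$$
\Big(\sum_{j\in S}\|W_j\|\Big)^{1/2}\sup_j\|v_j\|\qquad\text{and}\qquad\|v^*\|.
$$

(iv) For a finite sequence $(v_j)$ and any of its indices $i$, we have $\|v^*\|\le\|v_i\|+\sum_j\|v_{j+1}-v_j\|$.

*Proof.* The diagonal entries of $W_j$ are $t(1-t)^j$ with $t\in[t_0,t_1]\subset(0,1]$ and $t_1/t_0=\kappa$. Part (i) follows from $\max_{0\le t\le1}t(1-t)^j=(1+1/j)^{-j}/(j+1)$ and $\binom{j+1}2t^2(1-t)^{j-1}\le1$.

For (ii), the identity $\sum_jW_j=I$ gives $\nu\le\sum_j\operatorname{tr}W_j=n$. The derivative of $t(1-t)^j$ is at most $(1-t)^j$, so
$$
\|W_j\|\le t_0(1-t_0)^j+\int_{t_0}^{t_1}(1-t)^j\,dt.
$$
Summing over $j$ gives $1+\ln\kappa$.

In each coordinate, the weights are nonnegative with sum at most one. This gives the envelope bound in (iii). By Cauchy–Schwarz it also gives $\|\sum W_jv_j\|^2\le\sum\|W_j\|\|v_j\|^2$. Part (iv) follows from the triangle inequality applied coordinatewise. ∎

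These estimates give a first convergence criterion, which does not depend on the number of targets.

**Lemma 3.2.** In (3.1), replace $u_k$ by any real or complex vectors with $\|u_k\|\le c\max_i\|y_k^i\|$. If $c\sqrt\nu<1$, then $x_k\to0$.

*Proof.* Let $Z_k$ be the largest online or target norm up to time $k$. By (3.2), (3.3), and Lemma 3.1(iii), $Z_k\le Z_0+c\sqrt\nu Z_k$, so the trajectory is bounded. Applying (3.2) from arbitrarily late times gives $\limsup\|x_k\|\le c\sqrt\nu\limsup\|x_k\|$. ∎

### 3.5. Separated Time Scales

Our examples are built from limiting matrices. The following lemma approximates these matrices by actual problems. A spectral radius above one persists under the approximation, by continuity.

**Lemma 3.3.** (i) Suppose $\Psi^\top D\Psi=I$ and $1/\delta$ is a positive integer. Take
$$
\Phi=\Psi\operatorname{diag}(\delta,\delta^2,\dots,\delta^n),\qquad\alpha=1,\qquad m_j=\delta^{-2j-1}.
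$$
Then $B_\pi=\gamma\Psi^\top DP\Pi^\pi\Psi$ for all $\delta$, and $N_{m_j}\to J_j$ as $\delta\to0$.

(ii) For every real $n\times n$ matrix $U$ with $\|U\|\le1$, there are finite on-policy problems with $\Psi^\top D\Psi=I$ and $\Psi^\top DP\Psi$ arbitrarily close to $U$.

*Proof.* In (i), $G=\operatorname{diag}(\delta^{2i})$, which gives the formula for $B_\pi$. The quantity $(1-\delta^{2i})^{m_j}$ tends to zero for $i\le j$ and to one for $i>j$.

For (ii), let $X,Y$ be jointly Gaussian, each with law $N(0,I)$, and with $\mathbb E[XY^\top]=U$. Let $q$ take finitely many values, each with positive probability, with $\mathbb E\|q(X)-X\|^2$ small. Use these values as states, sample from the law of $q(X)$, and set $P(s'\mid s)=\Pr(q(Y)=s'\mid q(X)=s)$. The sampling law is stationary because $q(X)$ and $q(Y)$ have the same law.

With $C=\mathbb E[q(X)q(X)^\top]$, give state $s$ the feature vector $C^{-1/2}s$. Then $\Psi^\top D\Psi=I$, and
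$$
\Psi^\top DP\Psi=C^{-1/2}\,\mathbb E[q(X)q(Y)^\top]\,C^{-1/2}\to U
$$
as $q$ is refined. ∎

## 4. One Target: A Dimension-Free Threshold

### 4.1. Q-Learning with Arbitrary Hard and Soft Updates

Let $K=1$ and drop the target index. Put $r_a=F(x_a)-x_a$. For $a\le b$, define
$$
e(a,b)=x_b-x_a-N_{b-a}r_a=\sum_{k=a}^{b-1}W_{b-1-k}\big(F(y_k)-F(x_a)\big).
\tag{4.1}
$$
This is the deviation from the trajectory whose target stays frozen at $x_a$.

To bound it, we split the interval at the first time when most of the interval has elapsed and the target has mostly forgotten its starting value. The part before the split either has bounded kernel mass or is driven by a target of bounded variation. The part after the split is a smaller instance of the same problem.

**Lemma 4.1.** If $\ell\le1/100$, then for all $a\le b$,
$$
\|e(a,b)\|\le\tfrac15\|N_{b-a}r_a\|+\tfrac1{20}\|y_a-x_a\|.
$$

*Proof.* We use induction on $T=b-a$. The case $T=0$ is trivial. For $T\ge1$, put
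$$
\xi=\|N_Tr_a\|,\qquad g=\|y_a-x_a\|,\qquad \Delta=\frac\xi5+\frac g{20},\qquad \omega=\xi+2\Delta=1.4\xi+0.1g.
$$
The diagonal entries of $N_t$ are nonnegative and nondecreasing in $t$. The induction hypothesis therefore gives $\|e(a,k)\|\le\Delta$ for $a\le k<b$. By (4.1) and (3.3),
$$
\|x_k-x_j\|\le\omega,\qquad \|y_k-x_j\|\le p_kg+\omega\qquad(a\le j,k<b).
\tag{4.2}
$$

Let $h=b-\lfloor T/8\rfloor$. Let $c$ be the first index with $h\le c<b$ and $p_c\le1/4$, and let $c=b$ if there is none. Define
$$
v_k=F(y_k)-F(x_a),\qquad S=\sum_{k=a}^{c-1}W_{b-1-k}v_k.
$$
We claim that
$$
\|S\|\le\ell(1.5g+2.4\omega).
\tag{4.3}
$$

Suppose first that $c=h$. By Lemma 3.1(i), the kernel mass in $S$ is
$$
\sum_{j=\lfloor T/8\rfloor}^{T-1}\|W_j\|\le1+\tfrac12\ln8<1.5^2.
$$
Since $\|v_k\|\le\ell(g+\omega)$, Lemma 3.1(iii) gives (4.3).

Suppose next that $c>h$. Then $p_{c-1}>1/4$, so $\sum_{k=a}^{c-2}\beta_k\le\ln4<1.4$. For $a\le k\le c-2$, (4.2) gives
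$$
\|y_{k+1}-y_k\|\le\beta_k(p_kg+\omega)=(p_k-p_{k+1})g+\beta_k\omega.
$$
Parts (iii) and (iv) of Lemma 3.1 now yield
$$
\|S\|\le\|v_{c-1}\|+\sum_{k=a}^{c-2}\|v_{k+1}-v_k\|
\le\ell(p_{c-1}g+\omega)+\ell\big((1-p_{c-1})g+1.4\omega\big),
$$
which proves (4.3).

If $c=b$, then $e(a,b)=S$ and (4.3) gives $\|e(a,b)\|\le\Delta$. Otherwise,
$$
e(a,b)=S+N_{b-c}\big(F(x_c)-F(x_a)\big)+e(c,b).
\tag{4.4}
$$
Here $\|y_c-x_c\|\le g/4+\omega$ by (4.2). Moreover,
$$
r_c=E^{c-a}r_a+F(x_c)-F(x_a)-e(a,c).
$$
The matrix $N_{b-c}E^{c-a}$ is the sum of the last $b-c\le T/8$ terms of the entrywise nonincreasing sequence $W_0,\dots,W_{T-1}$. It is therefore at most $N_T/8$ entrywise, and
$$
\|N_{b-c}r_c\|\le\xi/8+\ell\omega+\Delta.
$$
Applying the induction hypothesis to $e(c,b)$ in (4.4), we obtain
$$
\begin{aligned}
\|e(a,b)\|&\le\ell(1.5g+3.4\omega)+\tfrac15\Big(\frac\xi8+\ell\omega+\Delta\Big)+\tfrac1{20}\Big(\frac g4+\omega\Big)\\
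&\le0.1854\,\xi+0.0461\,g\le\Delta.\qquad∎
\end{aligned}
$$

The lemma gives both convergence and a uniform bound on transients.

**Theorem 4.1.** Let $K=1$ and $\ell\le1/100$. Under every schedule, $\theta_k$ and $\bar\theta_k$ converge to $\theta^\star$. Moreover, for all $a\le b$,
$$
\|x_b-E^{b-a}x_a\|\le\tfrac13\max\{\|x_a\|,\|y_a\|\}.
$$

*Proof.* Let $Z=\max\{\|x_a\|,\|y_a\|\}$. By (4.1), $x_b-E^{b-a}x_a=N_{b-a}F(x_a)+e(a,b)$. Lemma 4.1 bounds its norm by $\big(\ell+\frac{1+\ell}5+\frac1{10}\big)Z\le Z/3$.

Taking $a=0$ shows that the trajectory is bounded. Letting $b\to\infty$ and then $a\to\infty$ gives $\limsup\|x_k\|\le\frac13\limsup\|x_k\|$. Hence $x_k\to0$, and $y_k\to0$ by (3.3). ∎

### 4.2. A Larger Constant for Policy Evaluation

For policy evaluation, $F(x)=Bx$ is linear. Convexity then reduces every after-update schedule to updates along nested subspaces, which the next lemma controls.

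**Lemma 4.2.** Let $\ell_0=\sqrt2-1$, and let $B$ be an operator on a finite-dimensional complex Hilbert space with $\|B\|\le\ell_0$. Let $\mathcal Q$ be a set of orthogonal projections whose ranges are totally ordered by inclusion. Then every product $M$ of factors $I+Q(B-I)$, $Q\in\mathcal Q$, satisfies $\|M\|\le\ell_0^{-1/2}$.

*Proof.* We use induction on the number of factors, simultaneously for all spaces. The empty product satisfies the bound.

Let $J$ be the largest projection occurring in $M$, and let $\mathcal V$ be its range. Every factor preserves $\mathcal V$ and acts there as $I+Q(B'-I)$, where $B'=JB|_{\mathcal V}$. One factor acts as $B'$ itself. Thus $M|_{\mathcal V}=M_2B'M_1$ for two shorter products, and the induction hypothesis gives $\|M|_{\mathcal V}\|\le1$.

Write $x=f+s$ with $f\in\mathcal V$ and $s\perp\mathcal V$. Since $\|B'\|<1$, some $\hat f\in\mathcal V$ solves $\hat f=JB(\hat f+s)$. From $\|\hat f\|^2\le\ell_0^2(\|\hat f\|^2+\|s\|^2)$ we get $\|\hat f\|\le t\|s\|$, where $t=\ell_0/\sqrt{1-\ell_0^2}$.

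Every factor fixes $\hat f+s$, so $Mx=s+\hat f+M(f-\hat f)$. The matrix $\left(\begin{smallmatrix}1&2t\\0&1\end{smallmatrix}\right)$ has norm $t+\sqrt{1+t^2}$. Therefore
$$
\|Mx\|^2\le\|s\|^2+(\|f\|+2t\|s\|)^2\le\big(t+\sqrt{1+t^2}\big)^2\|x\|^2=\frac{1+\ell_0}{1-\ell_0}\|x\|^2=\frac{\|x\|^2}{\ell_0}.\qquad∎
$$

**Theorem 4.2.** Consider policy evaluation with one target and $\ell<\sqrt2-1$. Then $\theta_k\to\theta^\star$ under every schedule with the after-update ordering, including every hard schedule. In particular, this holds for every on-policy problem with $\gamma<\sqrt2-1$.

*Proof.* The case $\ell=0$ is covered by Lemma 3.2. Otherwise, replace $B$ by $zB$, where $z\in\mathbb C$ and $|z|<\ell_0/\ell$, and denote the online error by $x_k(z)$.

This vector is affine in each gain separately. It is therefore a convex combination of the vectors obtained with gains in $\{0,1\}$. For such gains, the online error has norm at most $\|x_0\|+\|y_0\|$ up to the first copy. Each later block of length $m$, complete or not, multiplies it by $I+N_m(zB-I)$.

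The diagonal entries of $N_m$ are nonincreasing and lie in $[0,1]$, so $N_m\in\operatorname{co}\{J_0,\dots,J_n\}$. Lemma 4.2 gives
$$
\|x_k(z)\|\le\ell_0^{-1/2}(\|x_0\|+\|y_0\|).
$$
The polynomials $x_k(z)$ are thus uniformly bounded on the disk $|z|<\ell_0/\ell$. They tend to zero for small $|z|$ by Lemma 3.2. By Vitali's convergence theorem they tend to zero throughout the disk, including at $z=1$. ∎

Neither constant can be raised to one. Take the deterministic cycle on three states with uniform sampling, and let $\Psi$ have rows $\sqrt2(\cos\frac{2\pi s}3,\sin\frac{2\pi s}3)$. Then $B$ is $\gamma$ times a rotation by $120^\circ$.

Alternate the periods $m_1,m_2$ of Lemma 3.3(i). The two-period map tends to $B(I+J_1(B-I))$, which has trace $-(\gamma+\gamma^2)/2$ and determinant $-\gamma^3/2$. Its characteristic polynomial at $-1$ equals $1-(\gamma+\gamma^2+\gamma^3)/2$. This is negative for $\gamma=0.82$, so there is an eigenvalue below $-1$. Padding $B$ with zeros and applying Lemma 3.3(ii) extends the example to every $n\ge2$. Together with Theorem 4.1, this proves (1.1).

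## 5. Several Targets: The Order of the Critical Modulus

The proof of Lemma 4.1 uses the fact that refreshing the target erases the only old parameter still in use. With two targets, one can retain an old parameter while the other is refreshed many times. The next theorem gives the stability that remains.

**Theorem 5.1.** Let $K\ge1$ and $N\ge\nu$; for example, take $N=n$ or $N=1+\ln\kappa$. If
$$
\ell\le\frac18\sqrt{\frac{\ln(2+N/K)}N},
$$
then the online parameter and all targets converge to $\theta^\star$ under every schedule with $K$ targets.

*Proof.* See Appendix A. ∎

For every $K\ge2$, this bound has the correct order. Neither off-policy sampling nor the Bellman maximum is needed to attain it.

**Theorem 5.2.** Let $K\ge2$ and
$$
7\sqrt{\frac{\ln(2+n/K)}n}\le\gamma<1.
$$
There are an on-policy evaluation problem with $n$ features and discount factor $\gamma$, a step-size satisfying Assumption 3.1, and a periodic hard schedule with $K$ targets for which $(\theta_k)$ is unbounded from some initialization.

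*Proof.* See Appendix B. ∎

Since $\ell\le\gamma$ on-policy and $\ell_*(n,K)\le1$ by definition, the two theorems prove (1.2).

Both proofs explain the logarithm in the same way. Old targets can inject an error of relative size about $\ell\sqrt K$. A group of about $\ell^{-2}$ separated time scales can double that error. Instability appears once there are enough groups to bring it back to size one.

## 6. The JSR Certificate for Varying Periods

We return to one hard target. In our coordinates, the period-$m$ boundary family of [6] is
$$
\mathcal A_m=\{E^m+N_mB_\pi:\pi\text{ deterministic}\}.
$$
If the period varies in a finite set $\mathcal M$, the corresponding certificate is $\rho\big(\bigcup_{m\in\mathcal M}\mathcal A_m\big)<1$. The next theorem locates its threshold.

**Theorem 6.1.** (i) If $\ell<1$, then $\rho(\mathcal A_m)<1$ for every $m\ge1$.

(ii) If $\ell<n^{-1/2}$, then $\rho\big(\bigcup_{m\in\mathcal M}\mathcal A_m\big)<1$ for every finite set $\mathcal M$ of periods.

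(iii) For every $n\ge2$ and $c>n^{-1/2}$, there is a two-action problem with $n$ features and $\ell<c$ such that $\rho\big(\bigcup_{m\in\mathcal M}\mathcal A_m\big)>1$ for some set $\mathcal M$ of $n$ periods.

*Proof.* For (i), let $V(x)=x^\top N_m^{-1}x$ and $x^+=(I-N_m)x+N_mB_\pi x$. Convexity of the square in each coordinate gives
$$
V(x^+)\le V(x)-\|x\|^2+\|B_\pi x\|^2\le V(x)-(1-\ell^2)\|x\|^2.
$$
Hence all modes of $\mathcal A_m$ contract in the norm $\sqrt V$.

For (ii), any infinite product of modes generates the boundary values of a hard-target recursion with $u_k=B_{\pi_k}y_k$. By Lemma 3.2 every such product tends to zero, so the JSR is below one.

Part (iii) is proved in Appendix C. ∎

For $n>10^4$, take $c=1/100$ in (iii). The resulting problem fails the certificate, yet by Theorem 4.1 it converges for every reward, schedule, and initialization. The certificate allows unrelated policy modes at nearby parameters. The proof of Theorem 4.1 uses the fact that nearby parameters have nearby Bellman targets.

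## 7. Conclusion

Under arbitrary timing, the stability margin of linear Q-learning depends on the number of target copies. One copy gives a margin independent of dimension and conditioning, for hard updates and both soft orderings. With $K\ge2$ copies the margin has order $\sqrt{\ln(2+n/K)/n}$. The JSR certificate underestimates the one-target margin by a factor of order $\sqrt n$.

These results concern the deterministic recursion, and they determine $\ell_*(n,K)$ only up to absolute constants. The exact one-target constant remains open. Our high-dimensional examples are very ill-conditioned, which is unavoidable: by Lemmas 3.1(ii) and 3.2, divergence requires $1+\ln\kappa\ge\ell^{-2}$.

## Appendix A. Argument for Theorem 5.1

We may assume $\ell>0$. We show that every trajectory converges if
$$
16\,\ell\sqrt K\,e^{16\ell^2\nu}<1.
\tag{A.1}
$$
To see that this suffices, put $\Lambda=\ln(2+N/K)$. If $\Lambda<64$, the hypothesis of the theorem gives $\ell\sqrt\nu<1$, and Lemma 3.2 applies. If $\Lambda\ge64$, then $N/K\ge e^\Lambda/4$, and the left side of (A.1) is at most $4\sqrt\Lambda\,e^{-\Lambda/4}<1$.

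**Reduction to a bounded trajectory.** Suppose (A.1) holds and $x_k\not\to0$. If $(x_k)$ is unbounded, choose times $t_r\to\infty$ at which $\|x_{t_r}\|$ exceeds all earlier online norms and all initial target norms. Otherwise, choose $t_r\to\infty$ with $\|x_{t_r}\|\to\limsup\|x_k\|>0$. Put $Z_r=\|x_{t_r}\|$.

Shift time by $t_r$ and divide the trajectory by $Z_r$. This replaces $F$ by $F(Z_r\,\cdot)/Z_r$, which is $\ell$-Lipschitz and vanishes at zero. By (3.3), the Arzelà–Ascoli theorem, and a diagonal argument, the maps, schedules, and trajectories converge along a subsequence.

The limit solves (3.1) at all negative times, for an $\ell$-Lipschitz map $F$ with $F(0)=0$, and satisfies
$$
\|x_k\|\le1,\qquad\|y_k^i\|\le1\quad(k\le0),\qquad\|x_0\|=1.
$$
The identities (3.2) and (3.3) still hold. In particular, $\|u_k\|\le\ell$ and $x_k=\sum_{j\ge0}W_ju_{k-1-j}$. Define
$$
z_T(k)=\sum_{j<T}W_ju_{k-1-j},\qquad \mu(T)=\sup_{k\le0}\|z_T(k)\|.
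$$
Each $\mu(T)$ is finite, $\mu(0)=0$, and $z_T(0)\to x_0$ as $T\to\infty$.

**Oscillation in a window.** The tail $q_T(k)=x_k-z_T(k)$ satisfies
$$
q_T(k)-q_T(k-1)=W_Tu_{k-1-T}+\sum_{j>T}(W_j-W_{j-1})u_{k-1-j}.
$$
By Lemma 3.1(i), this increment has norm at most $3\ell/(T+1)$. Hence $\{x_{k-T},\dots,x_k\}$ has diameter at most
$$
\omega=2\mu(T)+3\ell.
$$

**Contribution of the old targets.** Fix $k\le0$ and put $a=k-T$. For $a\le t<k$, let $\hat y_t^i=p_t^iy_a^i+(1-p_t^i)x_a$. By (3.3), $\|y_t^i-\hat y_t^i\|\le\omega$.

For each $i$, the points $\hat y_t^i$ start at $y_a^i$ and move monotonically along a segment of length at most two. By Lemma 3.1(iv), the envelope of $(F(\hat y_t^i))_t$ has norm at most $3\ell$. The envelope of $\hat u_t=F(\hat y_t^{i_t})$ is dominated by the coordinatewise maximum of these $K$ envelopes, so its norm is at most $3\ell\sqrt K$. Also, $\|u_t-\hat u_t\|\le\ell\omega$.

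Apply the second bound of Lemma 3.1(iii) to $\hat u$ and the first to $u-\hat u$. For $T'<T$ this gives
$$
\|z_T(k)-z_{T'}(k)\|\le3\ell\sqrt K+\ell\,\big(2\mu(T)+3\ell\big)\Big(\sum_{j=T'}^{T-1}\|W_j\|\Big)^{1/2}.
$$
Taking the supremum over $k$ and rearranging, we obtain
$$
\sum_{j=T'}^{T-1}\|W_j\|\le\frac1{16\ell^2}\quad\Longrightarrow\quad\mu(T)\le2\mu(T')+8\ell\sqrt K.
\tag{A.2}
$$

**Counting the doublings.** Cut $\{0,\dots,T-1\}$ greedily into consecutive blocks of kernel mass at most $1/(16\ell^2)$. Condition (A.1) gives $1/(16\ell^2)\ge16$, and each $\|W_j\|$ is at most one. Every block except the last therefore has mass at least $15/(256\ell^2)$, so there are at most $1+18\ell^2\nu$ blocks.

Iterating (A.2) gives, for every $T$,
$$
\mu(T)\le8\ell\sqrt K\,2^{1+18\ell^2\nu}\le16\,\ell\sqrt K\,e^{16\ell^2\nu}.
$$
Letting $T\to\infty$ and using (A.1) gives $\|x_0\|<1$, a contradiction. Thus $x_k\to0$, and the targets converge by (3.3). ∎

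## Appendix B. Argument for Theorem 5.2

**Reduction to two operations.** For a matrix $B$ with $\|B\|\le\gamma$, consider the following linear operations on $(x,y^1,\dots,y^K)$:
$$
\mathrm{Copy}(i):\ y^i\leftarrow x,\qquad\qquad
\mathrm{Write}(i,j):\ x\leftarrow(I-J_j)x+J_jBy^i.
$$
It suffices to find such a $B$ and a finite sequence of operations, called a *round*, whose product has spectral radius above one and which copies into every target.

Indeed, by Lemma 3.3 with $U=B/\gamma$, each $\mathrm{Write}(i,j)$ is approximated arbitrarily well by $m_j$ online steps with target $i$ frozen, all in one on-policy problem. Each copy is attached as a unit gain to the last step of the preceding write. A cyclic shift of the round does not change its spectral radius. Repeating the round then gives a periodic hard schedule with an unbounded trajectory, and (3.3) shows that the online parameter itself is unbounded.

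Targets not mentioned below are copied into once per round and never read.

**Parameters.** Put $\Lambda=\ln(2+n/K)$. Let $d$ be the power of two with $4\le\gamma^2d<8$, and set
$$
L=\lceil\log_2(2+n/K)\rceil,\qquad\Gamma=(\gamma\sqrt d)^L.
$$
We have $L+2\le4\Lambda/\ln2<6\Lambda$ and $d<8n/(49\Lambda)$, so $(L+1)d+1\le n$. Also $\Gamma\ge2^L\ge2+n/K$, which gives
$$
\gamma^2\Gamma\ge49\Lambda/K>33/K.
\tag{B.1}
$$

Divide the first $(L+1)d$ coordinates into consecutive blocks $x^{(0)},\dots,x^{(L)}$ of size $d$. For a power of two $h$, let $H_h$ be the normalized Sylvester–Hadamard matrix. It is symmetric and orthogonal, with entries $\pm h^{-1/2}$. In both constructions below,
$$
(Bx)^{(l+1)}=\gamma H_dx^{(l)}\qquad(0\le l<L),
$$
and all coordinates of $Bx$ that are not specified are zero.

**Amplification.** Target $1$ serves as working memory. Suppose two targets $\tau(j,+)$ and $\tau(j,-)$ are designated for each $j\le d$. For $\sigma\in\{\pm1\}^d$, define programs recursively:

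- $\mathcal P_0(\sigma)$: for $j=d,\dots,1$, perform $\mathrm{Write}(\tau(j,\sigma_j),j)$.
- $\mathcal P_{l+1}(\sigma)$: for $j=d,\dots,1$, run $\mathcal P_l(\sigma_j\sqrt d\,H_de_j)$, then $\mathrm{Copy}(1)$, then $\mathrm{Write}(1,(l+1)d+j)$.

The program $\mathcal P_l(\sigma)$ changes only target $1$ and blocks $0,\dots,l$ of $x$.

**Lemma B.1.** Let $c\in\mathbb R^d$ and $a\in\mathbb R$. Suppose $(By^{\tau(j,\pm)})_j=c_j\pm a$ for all $j\le d$ throughout the execution of $\mathcal P_l(\sigma)$. Then the program ends with
$$
x^{(l)}=(\gamma H_d)^lc+(\gamma\sqrt d)^la\,\sigma.
$$

*Proof.* The coordinates of block $l$ are written in decreasing order, so the value placed at coordinate $j$ during stage $j$ is never overwritten. This proves the case $l=0$.

In stage $j$ of $\mathcal P_{l+1}(\sigma)$, the induction hypothesis shows that block $l$ of the copied vector is $(\gamma H_d)^lc+(\gamma\sqrt d)^la\,\sigma_j\sqrt d\,H_de_j$. Applying $\gamma H_d$ gives $(\gamma H_d)^{l+1}c+(\gamma\sqrt d)^{l+1}a\,\sigma_je_j$, whose $j$th coordinate is the required value. ∎

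**The case $2\le K\le4$.** Let $w=(L+1)d+1$, and complete the definition of $B$ by
$$
(Bx)^{(0)}=\frac\gamma{\sqrt d}\,(e_w^\top x)\,\mathbf 1,\qquad
e_w^\top Bx=\frac\gamma{\sqrt d}\,\mathbf 1^\top x^{(L)}.
$$
Different blocks have orthogonal images, so $\|B\|=\gamma$. Take $\tau(j,+)=1$ and $\tau(j,-)=2$. The round is
$$
\mathrm{Copy}(1);\quad\mathcal P_L(\mathbf 1);\quad\mathrm{Copy}(2);\quad\mathrm{Write}(2,w).
$$

Let $s=e_w^\top x$ and $s'=e_w^\top y^2$ at its start. Coordinate $w$ of $x$ does not change before the final write, so every copy into target $1$ has $e_w^\top y^1=s$. Lemma B.1 therefore applies with
$$
c=\frac{\gamma(s+s')}{2\sqrt d}\,\mathbf 1,\qquad a=\frac{\gamma(s-s')}{2\sqrt d}.
$$
Whatever the other coordinates are, the round maps
$$
(s,s')\ \longmapsto\ \Big(\eta\,\frac{s+s'}2+\gamma^2\Gamma\,\frac{s-s'}2,\ \ s\Big),\qquad
\eta=\frac{\gamma^{L+2}}d\,\mathbf 1^\top H_d^L\mathbf 1\in[-1,1].
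$$
This map has determinant $(\gamma^2\Gamma-\eta)/2$, which exceeds $3$ by (B.1). It has an eigenvalue of modulus above one, and hence so does the round.

**The case $K\ge5$.** Let $h$ be the largest power of two with $h\le d$ and $4h+1\le K$. Either $h=d$ or $h\ge K/8$. The choice of $d$ in the first case, and (B.1) in the second, give $\gamma^2h\Gamma\ge4$. Since $\Gamma\ge1$, it follows that $\gamma\sqrt h\,\Gamma\ge2$.

Complete the definition of $B$ by
$$
(Bx)^{(0)}=\gamma(H_h\otimes I_{d/h})x^{(L)}.
$$
Again $\|B\|=\gamma$. For $r\le h$, the sign vector $\sigma^r=\sqrt h\,H_he_r\otimes\mathbf 1$ satisfies $(H_h\otimes I_{d/h})\sigma^r=\sqrt h\,e_r\otimes\mathbf 1$.

From the targets other than target $1$, form two disjoint banks of $2h$ targets, each indexed by the pairs $(r,\pm)$. Say that a bank has *amplitude* $A$ if block $L$ of its target $(r,\pm)$ equals $\pm A\sigma^r$ for every $r$.

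Suppose the first bank has amplitude $A$. For $j$ in the support of $e_r\otimes\mathbf 1$, let $\tau(j,\pm)$ be target $(r,\pm)$ of that bank. The hypothesis of Lemma B.1 then holds with $c=0$ and $a=\gamma\sqrt hA$.

For each pair $(r,\pm)$, run $\mathcal P_L(\pm\sigma^r)$ and copy the result into target $(r,\pm)$ of the second bank. The second bank now has amplitude $\gamma\sqrt h\,\Gamma A$. Complete the round by doing the same with the banks exchanged. Every round multiplies the amplitude of the first bank by $\gamma^2h\Gamma^2\ge4$, so its spectral radius exceeds one. ∎

## Appendix C. Argument for Theorem 6.1(iii)

Choose $\zeta\in(\frac1n,\frac1{n-1})$ with $\zeta\sqrt n<\min\{c,1\}$, and put
$$
M_j=I-J_j+\zeta e_j\mathbf 1^\top\qquad(1\le j\le n).
$$

**An unstable product.** Write $x(j)$ for the $j$th coordinate of $x$, and put $t_j=\sum_{i>j}x(i)$. For $0\le j<n$, let $L_j$ be the linear map that keeps the coordinates after $j$ and sets each of the first $j$ to $\zeta t_j/(1-j\zeta)$. Then $L_0=I$ and $\mathbf 1^\top L_jx=t_j/(1-j\zeta)$.

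The map $L_{j-1}M_j$ sends the range of $L_{j-1}$ into itself. On that range it keeps the coordinates after $j$ and acts on coordinate $j$ by
$$
x(j)\ \longmapsto\ \frac{\zeta}{1-(j-1)\zeta}\,\big(x(j)+t_j\big).
\tag{C.1}
$$
For $j<n$, the factor in (C.1) lies in $(0,1)$, and the fixed point is $\zeta t_j/(1-j\zeta)$. At this fixed point the first $j-1$ coordinates have the same value. Therefore $(L_{j-1}M_j)^rL_{j-1}\to L_j$ as $r\to\infty$.

By induction, $L_{n-1}$ is a limit of products of the $M_j$. For $j=n$, the factor in (C.1) exceeds one and is an eigenvalue of $L_{n-1}M_n$. Hence some finite product of the $M_j$ has spectral radius above one.

**Realization by an MDP.** Let $X\sim N(0,I_n)$ and $c_1=\mathbb E|X_1|$. Choose $q$ as in the proof of Lemma 3.3, and require that it preserve the sign of each coordinate almost surely. For each value $s$ of $q$, introduce states $s$ and $\tilde s$, and add an absorbing state $o$. Both actions $\pm1$ move $s$ to $\tilde s$ and $\tilde s$ to $o$. Fix any $\gamma\in(0,1)$ and use the features
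$$
\psi(s,\pm1)=s,\qquad\psi(\tilde s,\pm1)=\pm\frac{\zeta}{\gamma c_1}\mathbf 1,\qquad\psi(o,\pm1)=0.
$$
Give each pair $(s,\pm1)$ sampling weight $\frac{1-\varepsilon}2\Pr(q(X)=s)$, and spread the remaining weight $\varepsilon$ over the other pairs.

As $q$ is refined and $\varepsilon\to0$, we have $\Psi^\top D\Psi\to I$. If $\sigma\in\{\pm1\}$ denotes the action that $\pi$ takes at $\tilde s$ when $s=q(X)$, then
$$
\gamma\Psi^\top DP\Pi^\pi\Psi=(1-\varepsilon)\frac\zeta{c_1}\,\mathbb E[\sigma q(X)]\,\mathbf 1^\top.
$$
For every unit vector $v$, $|v^\top\mathbb E[\sigma X]|\le\mathbb E|v^\top X|=c_1$. These matrices therefore have norm at most $\zeta\sqrt n+o(1)$, uniformly in $\pi$. For the policy $\pi_j$ with $\sigma=\operatorname{sign}X_j$, the matrix tends to $\zeta e_j\mathbf 1^\top$.

Replace $\Psi$ by $\Psi(\Psi^\top D\Psi)^{-1/2}$, which preserves both conclusions, and apply Lemma 3.3(i). We obtain problems with $\ell<c$ in which each mode $E^{m_j}+N_{m_j}B_{\pi_j}\in\mathcal A_{m_j}$ is arbitrarily close to $M_j$. The unstable finite product persists, so $\rho\big(\bigcup_{j=1}^n\mathcal A_{m_j}\big)>1$. ∎
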